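# Dynamic quantile preferences with hidden shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the preferences that the dynamic quantile model generates when some states and shocks are seen by the decision maker but not by the analyst. We consider continuous, strictly increasing recursive utilities on compact ranges of consumption, and ask which of them agree with the ranking of a $\tau$-quantile maximizer at every hidden state. There are three answers, none of which depends on $\tau$. First, a recursive utility arises in this way on every range if and only if its certainty equivalent satisfies betweenness. Second, it arises on every range from a model with bounded utility and uniformly bounded marginal values if and only if it also satisfies Blackwell's discounting condition, in some utility scale, on every range. Third, if utility is bounded and the stakes are bounded away from zero, then any hidden structure that generates it can be replaced by one additive i.i.d. shock. In particular, on each compact range, expected utility, risk-sensitive and Epstein–Zin preferences are exactly dynamic quantile preferences with hidden shocks, for every $\tau$.

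**Keywords.** Quantile preferences, recursive utility, betweenness, taste shocks, Epstein–Zin.

**JEL classification.** C61, D81, E21.

## 1. Introduction

Economists who model choice over time have several recursive preferences at hand. Expected utility (EU) is the benchmark. Epstein and Zin (1989) free risk aversion from intertemporal substitution. Their framework also admits certainty equivalents from the betweenness class of Dekel (1986) and Chew (1989), such as the disappointment aversion of Gul (1991).

A different proposal, due to de Castro and Galvao (2019), keeps additive discounting and evaluates the continuation value by its $\tau$-quantile. The number $\tau$ is read as the attitude toward risk, and a growing literature estimates the model; see de Castro, Galvao, and Ota (2026) and Liu, de Castro, and Galvao (2026). The theory is extended by de Castro, Galvao, and Nunes (2025), henceforth CGN, to states and shocks in general metric spaces, with shocks that move the state. CGN also ask how the model is related to the older ones. Their Appendix B shows that a quantile preference is in general neither EU nor a member of the Epstein–Zin class.

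That comparison supposes that the analyst sees every shock. Under EU, the supposition does not affect the form of preferences: independent shocks to health or tastes can be averaged out, and what remains is again an expected utility. This paper determines what remains under quantile maximization. We take a continuous, strictly increasing recursive utility and restrict consumption to a compact range. We say that a quantile model *represents* the utility if the two rank all temporal lotteries alike at every hidden state.

Our first contribution is a characterization at three levels of generality. Each level holds for every $\tau\in(0,1)$.

1. A representation exists on every range if and only if the certainty equivalent satisfies betweenness (Theorem 3.3). Behind this is a static result: on compact ranges, the continuous and strictly increasing certainty equivalents with betweenness are exactly those that are quantiles of a random utility (Theorem 2.3).
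2. A representation with bounded utility and uniformly bounded marginal values exists on every range if and only if, in addition, Blackwell's discounting condition holds in some utility scale on every range (Theorem 3.5). The model can then be chosen to satisfy the hypotheses of CGN's existence theorem.
3. Suppose that utility is bounded and that the value gap between the best and worst plans is bounded away from zero, as it is under CGN's hypotheses with compact hidden states. Then a representing model, however complicated, can be replaced by one with a single additive i.i.d. shock (Theorem 3.7). The discount factor is identified from the preference, and $\tau$ is not.

Our second contribution is to place the leading specifications in this scheme. On a compact range, Epstein–Zin utility is exactly the preference of an isoelastic quantile maximizer whose consumption has an unobserved quality following a geometric random walk (Theorem 4.1). Her risk aversion is set by the shape of the density of the quality shock, whatever her $\tau$. In CGN's consumption problem with i.i.d. returns, measured consumption then satisfies a quantile Euler equation at a level unrelated to the true $\tau$.

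Several earlier ideas enter the analysis. Machina (1984) and Ergin and Sarver (2015) characterize preferences induced by hidden *actions*. Dekel (1986) and Chew (1989) represent betweenness implicitly, and Cerreia-Vioglio, Dillenberger, and Ortoleva (2020) give an explicit formula for a subclass. Reading a utility index as a distribution function appears in Castagnoli and LiCalzi (1996). Statisticians know that M-quantiles are quantiles of a transformed distribution (Jones 1994), and that additive noise smooths a quantile into an M-functional (Fernandes, Guerre, and Horta 2021). Weber (2006) characterizes translation-invariant functionals with convex acceptance and rejection sets.

One step of our static proof rescales the implicit utility so that it is monotone in the utility level. That step has been obtained for statistical functionals by Finocchiaro and Frongillo (2018), with finitely many outcomes, and by Barczy and Páles (2024); see also Quah and Strulovici (2012). We need a stronger version that preserves a Lipschitz bound. To our knowledge, that version, the quantile representation of the whole betweenness class, and the dynamic characterizations are new.

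Section 2 introduces hidden shocks and treats the static case. Section 3 contains the dynamic results, Section 4 the applications, and Section 5 concludes. Proofs are in the Appendix.

## 2. An introduction to quantile preferences with hidden shocks

For $\tau\in(0,1)$, let $Q_\tau[Y]=\inf\{q:\Pr[Y\le q]\ge\tau\}$. We use two familiar properties:

$$Q_\tau[Y]\le q\iff \Pr[Y\le q]\ge\tau, \tag{1}$$

$$Q_\tau[f(Y)]=f(Q_\tau[Y])\quad\text{if } f \text{ is nondecreasing and left-continuous.} \tag{2}$$

In CGN, a decision maker (DM) with state $x$ and Markov shock $z$ solves

$$v(x,z)=\max_{c\in\Gamma(x,z)}\big\{u(x,c,z)+\beta\, Q_\tau[v(\phi(x,c,z'),z')\mid z]\big\}. \tag{3}$$

The next example shows how much one extra shock can change.

**Example 2.1.** Let $v$ be a bounded solution of (3) with the expectation in place of the quantile. Choose $M$ with $\min\{\tau,1-\tau\}M>\sup v-\inf v$. Add to each period's utility an independent shock $e$, uniform on $[-\tau M,(1-\tau)M]$. If $Y$ and $q$ lie in $[\inf v,\sup v]$, then

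$$\Pr[Y+e\le q]=\tau+\frac{q-\mathrm E[Y]}{M},$$

and $Q_\tau[Y+e]=\mathrm E[Y]$. Hence $v+e$ solves the quantile problem with utility $u+e$. The $\tau$-quantile maximizer makes exactly the choices of the EU maximizer, and her choices never reveal $e$. ◊

To see how far this goes, call an interval $C=[a,b]$ with $0<a<b<\infty$ a *range*. Write $\Delta(C)$ for the probability measures on $C$, with the weak topology, and $\delta_y$ for the point mass at $y$.

**Definition 2.2.** A *certainty equivalent* is a function $\mu$ on the compactly supported probability measures on $(0,\infty)$ that is continuous on each $\Delta(C)$, is strictly increasing in first-order stochastic dominance, and has $\mu(\delta_y)=y$. It satisfies *betweenness* if, for all $p,p'$ and $\theta\in[0,1]$,

$$\min\{\mu(p),\mu(p')\}\le\mu(\theta p+(1-\theta)p')\le\max\{\mu(p),\mu(p')\}. \tag{4}$$

We write $\mu(Y)$ for the value of $\mu$ at the distribution of $Y$.

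**Theorem 2.3.** *Fix $\tau\in(0,1)$. A certainty equivalent $\mu$ satisfies betweenness if and only if, for every range $C$, there is a Borel function $\psi:C\times(0,1)\to\mathbb R$, strictly increasing in its first argument, such that*

$$\mu(Y)=Q_\tau[\psi(Y,e)]\quad\text{for all } C\text{-valued } Y,$$

*where $e$ is uniform on $(0,1)$ and independent of $Y$.*

The restriction to a range cannot be dropped. If one $\psi$ represented the mean on all of $(0,\infty)$, Lemma A.2 would make the bounded function $y\mapsto\tau-\Pr[\psi(y,e)\le1]$ a positive multiple of $y-1$.

## 3. Theoretical results

This section characterizes the recursive utilities generated by (3). We begin with unrestricted hidden states and then tighten the requirements twice.

### 3.1 Temporal lotteries, hidden states, and notation

For a range $C$, let $D_C$ be the compact metric space of infinite-horizon temporal lotteries with consumption in $C$, as in Epstein and Zin (1989). An element is a pair $d=(c,m)$. Here $c\in C$ is current consumption, and $m\in\Delta(D_C)$ is the distribution of the continuation $d'$, which is revealed next period.

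**Definition 3.1.** A *recursive utility* is a function $U$ on $\bigcup_C D_C$ that maps each $D_C$ continuously into $C$ and satisfies

$$U(c,m)=W\big(c,\mu(U(d'))\big),\qquad d'\sim m. \tag{5}$$

Here $\mu$ is a certainty equivalent, and $W:(0,\infty)^2\to(0,\infty)$ is continuous and strictly increasing in each argument, with $W(c,c)=c$.

Utility is thus measured in units of constant consumption. A quantile preference with no hidden shock is not continuous or strictly increasing in this sense, although it does satisfy (4).

A *quantile model* on $C$ consists of:

- numbers $\tau,\beta\in(0,1)$;
- separable metric spaces $\mathcal X$ and $\mathcal Z$, and a Markov kernel on $\mathcal Z$;
- Borel functions $u:\mathcal X\times C\times\mathcal Z\to\mathbb R$ and $\phi:\mathcal X\times C\times\mathcal Z\to\mathcal X$.

The *hidden state* is $h=(x,z)$. Its successor is $h'=(\phi(x,c,z'),z')$, where $z'$ is drawn from the kernel at $z$, independently of $d'$. Put

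$$V^0(c,m,h)=u(x,c,z),\qquad V^{n+1}(c,m,h)=u(x,c,z)+\beta Q_\tau[V^n(d',h')]. \tag{6}$$

These are the iterated quantiles of discounted sums in CGN's Section 3.3. As in their Assumption 0, we require that $V=\lim_n V^n$ exist and be finite. If $u$ is bounded, the recursion is a contraction, so $V$ exists and is its unique bounded Borel fixed point.

We call the model *standard* if it satisfies CGN's Assumptions 1 and 2, with action set $C$. These require $u$ to be bounded, $u$ and $\phi$ to be continuous, and the kernel to be regular. The conditions on the kernel hold whenever the shocks are i.i.d. with full support on an interval. For a standard model, CGN's Theorem 3.11 shows that the value function is continuous.

**Definition 3.2.** A quantile model *represents $U$ on $C$* if, for every hidden state $h$, there is a strictly increasing $g_h:C\to\mathbb R$ with

$$V(d,h)=g_h(U(d))\quad\text{for all } d\in D_C.$$

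The number $g_h(c)$ is the value at $h$ of consuming $c$ forever. Under a representation, the DM chooses among temporal lotteries as $U$ does, whatever the hidden state.

### 3.2 General hidden states

**Theorem 3.3.** *Fix $\tau,\beta\in(0,1)$. A recursive utility is represented on every range by a quantile model with these parameters if and only if $\mu$ satisfies betweenness. The shocks can be taken i.i.d. and uniform on $(0,1)$.*

The construction uses two features that CGN introduced: a state space that need not be Euclidean, and a law of motion that depends on the shock. The state records the history of consumption and shocks. Since $u$ may be unbounded, discounting places no restriction at this level.

### 3.3 Bounded utility

We next ask which recursive utilities fit within the contraction framework.

**Definition 3.4.** (i) A model representing $U$ on $C$ is *dominated* if $u$ is bounded and there is a continuous $G_0:C\to\mathbb R$ such that $G_0-g_h$ is nondecreasing for every $h$.

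(ii) $U$ satisfies *Blackwell's condition on $C$ with modulus $\beta\in(0,1)$* if there is a continuous, strictly increasing $G:C\to\mathbb R$ such that, for all $c\in C$, $s\ge0$, and $C$-valued $Y,Y'$,

$$G(Y')\le G(Y)+s\ \Longrightarrow\ G\big(W(c,\mu(Y'))\big)\le G\big(W(c,\mu(Y))\big)+\beta s. \tag{7}$$

Part (i) says that, in some scale, the marginal value of permanent consumption is bounded across hidden states. Part (ii) is the discounting condition of Blackwell (1965) in the utility scale $G$.

**Theorem 3.5.** *Let $U$ be a recursive utility and $C$ a range.*

*(a) Suppose that $\mu$ satisfies betweenness, and that Blackwell's condition holds with modulus $\beta$ on a range containing $C$ in its interior. Then, for every $\tau$, a standard, dominated model with parameters $\tau,\beta$ represents $U$ on $C$.*

*(b) If a dominated model with discount factor $\beta$ represents $U$ on $C$, then $\mu$ satisfies betweenness on $\Delta(C)$, and Blackwell's condition holds on $C$ with modulus $\beta$.*

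*Hence $U$ has a dominated representation on every range if and only if it satisfies betweenness and, on every range, Blackwell's condition.*

The difficulty in (a) is that (7) restricts only the certainty equivalent as a whole, whereas a bounded $u$ requires discounting along *every* path of hidden shocks. Proposition A.4 bridges the gap. It passes a Lipschitz bound from a betweenness functional to each realization of the random utility.

### 3.4 Compact hidden states

**Definition 3.6.** A model representing $U$ on $C=[a,b]$ has *nonvanishing stakes* if $u$ is bounded and $\inf_h[g_h(b)-g_h(a)]>0$.

This covers every standard representation with $\mathcal X$ and $\mathcal Z$ compact. Indeed, apply CGN's Theorem 3.11 with the constraint sets $\{a\}$ and $\{b\}$. It shows that the positive function $h\mapsto g_h(b)-g_h(a)$ is continuous.

**Theorem 3.7.** *Let $U$ be a recursive utility, $C$ a range, and $\beta\in(0,1)$. The following are equivalent.*

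*(i) For some $\tau$, a model with nonvanishing stakes and parameters $\tau,\beta$ represents $U$ on $C$.*

*(ii) There are continuous, strictly increasing functions $G,\tilde u:C\to\mathbb R$ and $\ell:\mathbb R\to\mathbb R$, with $\ell(0)=0$, such that on $D_C$*

$$G(U(c,m))=\tilde u(c)+\beta\, I\big(G(U(d'))\big),\quad\text{where } \mathrm E\big[\ell(Y-I(Y))\big]=0. \tag{8}$$

*(iii) For every $\tau$, $U$ is represented on $C$ by a standard model with parameters $\tau,\beta$, no state $x$, i.i.d. shocks on a compact interval, and utility of the form $\tilde u(c)+z$.*

*In that case $\beta$ is determined by $U$, and $G$ is unique up to a positive affine transformation.*

Statement (i) allows habits, persistent taste shocks and arbitrary interactions between them, with no smoothness. The theorem says that if they leave the observed ranking unchanged, they amount to additive noise. The preferences in (8) belong to the monotone class of Bommier, Kochov, and Le Grand (2017). A linear $\ell$ gives EU, and an exponential $\ell$ gives risk-sensitive preferences (Hansen and Sargent 1995).

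The main step is to find the scale $G$. We form the upper and lower envelopes of the increments of the functions $g_h$, and a density argument shows that they are proportional. The conclusion resembles the linearization of uniform quasisimilarity groups of the line in Farb and Mosher (1999), but we have no group and do not use their result.

## 4. Applications

This section applies the results to Epstein–Zin utility, to CGN's consumption problem, and to the interpretation of $\tau$.

### 4.1 Epstein–Zin utility

Let $u_\gamma(c)=c^{1-\gamma}/(1-\gamma)$, with $u_1=\ln$. An *Epstein–Zin utility* is a recursive utility with

$$u_\gamma(W(c,y))=(1-\beta_0)u_\gamma(c)+\beta_0u_\gamma(y),\qquad \beta_0\in(0,1),$$

whose certainty equivalent is positively homogeneous and satisfies betweenness. The leading case is $\mu_\alpha(Y)=u_\alpha^{-1}(\mathrm E[u_\alpha(Y)])$, where $\alpha$ is relative risk aversion.

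**Theorem 4.1.** *Let $U$ be an Epstein–Zin utility, $C$ a range, and $\tau\in(0,1)$.*

*(a) There is a positive random variable $\xi$, supported on a compact interval, with $\mu(Y)=Q_\tau[\xi Y]$ for all $C$-valued $Y$ independent of $\xi$. The $\tau$-quantile model with discount factor $\beta_0$, utility $u_\gamma(z_tc_t)$, and $z_{t+1}=z_t\xi_{t+1}$, where the $\xi_t$ are independent copies of $\xi$, represents $U$ on $C$. Its value is*

$$V(d,z)=\frac{u_\gamma(z\,U(d))}{1-\beta_0}.$$

*(b) $U$ is also represented on $C$ by a standard $\tau$-quantile model, possibly with a different discount factor.*

*(c) If $\mu=\mu_\alpha$, a representation on $C$ with nonvanishing stakes exists if and only if $\alpha=\gamma$ or $\gamma=1$.*

For $\mu_\alpha$, it suffices in (a) that $\Pr[\xi\le1]=\tau$ and that $\xi$ have a positive density proportional to $s^{\alpha-2}$ on a neighborhood of $[a/b,b/a]$. The exponent determines risk aversion. The value of $\tau$ is matched by distributing the remaining probability between the two tails.

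### 4.2 Intertemporal consumption

Let $\gamma\in(0,1)$. Let gross returns $r_t$ be i.i.d. and independent of the $\xi_t$, with a continuous distribution whose support is $C$. Assume $\beta_0\mu(r)^{1-\gamma}<1$. The DM of Theorem 4.1(a) faces the budget $c_t+k_{t+1}\le k_tr_t$.

In the variables $z_tc_t$ and $z_{t-1}k_t$, this is CGN's Example 4.5 with the scalar return $\xi_tr_t$. Since $Q_\tau[\xi r]=\mu(r)$, their formula gives the saving rate $\sigma=\beta_0^{1/\gamma}\mu(r)^{(1-\gamma)/\gamma}$. Measured consumption grows by the factor $\sigma r_{t+1}$, so

$$\beta_0\Big(\frac{c_{t+1}}{c_t}\Big)^{-\gamma}r_{t+1}=\Big(\frac{r_{t+1}}{\mu(r)}\Big)^{1-\gamma}.$$

The measured data therefore satisfy CGN's quantile Euler equation (26) exactly, with the true $\beta_0$ and $\gamma$, at the level

$$\tau^*=\Pr[r\le\mu(r)].$$

For any given true $\tau$, taking $\mu=\mu_\alpha$ and varying $\alpha$ over $\mathbb R$ produces every $\tau^*\in(0,1)$. Moreover, $\tau^*$ depends on the distribution of returns. This does not contradict identification results that exclude such shocks, but it shows that the exclusion is essential.

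### 4.3 Risk attitude

The shocks used above are not small. If $|z|\le\varepsilon$, then $|Q_\tau[Y+z]-Q_\tau[Y]|\le\varepsilon$. So $\tau$ keeps its meaning for risks that are large relative to an additive hidden shock.

One can also hold a nondegenerate additive shock $z$ fixed and vary $\tau$. The sure amount indifferent to $Y$ is $Q_\tau[Y+z]-Q_\tau[z]$. It is nondecreasing in $\tau$ for every independent $Y$ exactly when $z$ has a log-concave density. This is the known characterization of dispersive distributions; see Lewis and Thompson (1981) and Shaked and Shanthikumar (2007, Section 3.B). Log-concavity is thus the condition under which a lower $\tau$ still means greater risk aversion, as in Manski (1988).

## 5. Conclusion

Among continuous, strictly increasing recursive utilities on compact ranges, the dynamic quantile model with hidden shocks generates exactly the betweenness class. Domination adds Blackwell's condition, and nonvanishing stakes add constant discounting and translation invariance. None of the three classes depends on $\tau$, so identifying $\tau$ from such a preference requires assumptions on the unobserved shocks. We do not know whether Theorem 3.5(b) still yields Blackwell's condition, with some modulus, when domination is weakened to boundedness of $u$.

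## Appendix

### A.1 Preliminaries

Let $K=[k_0,k_1]$ be a nondegenerate compact interval. Call $N:\Delta(K)\to\mathbb R$ *admissible* if it is continuous, is strictly increasing in first-order stochastic dominance, and satisfies (4). The first lemma is the implicit representation of Dekel (1986) and Chew (1989), proved here in the form we need.

**Lemma A.1.** *Let $N$ be admissible and $N(\delta_{k_0})<q<N(\delta_{k_1})$. There is a continuous, strictly increasing $H_q:K\to\mathbb R$ such that $N(p)-q$ and $\int H_q\,dp$ have the same sign for every $p\in\Delta(K)$. Every $y\in K$ lies in the support of a finitely supported $p$ with $N(p)=q$.*

*Proof.* Let $p_\theta=\theta\delta_{k_1}+(1-\theta)\delta_{k_0}$, and let $\theta^*$ solve $N(p_{\theta^*})=q$. Fix a small $\eta>0$ with $N(p_\eta)<q<N(p_{1-\eta})$. For each $y\in K$, there is a unique $\theta(y)$ with

$$N\big(\eta\delta_y+(1-\eta)p_{\theta(y)}\big)=q.$$

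This gives the last claim. The function $\theta(\cdot)$ is continuous and strictly decreasing. Put $H_q(y)=(1-\eta)(\theta^*-\theta(y))/\eta$.

Let $S\subset K$ be finite and contain $k_0,k_1$. In $\Delta(S)$, the sets $A=\{N>q\}$ and $B=\{N<q\}$ are nonempty, disjoint, convex and relatively open. Separation gives a nonzero $H:S\to\mathbb R$ whose integral is nonnegative on $A$ and nonpositive on $B$.

By openness, each set contains a point where its inequality is strict. Mixing any point of the other set with a little of that point shows that both inequalities are strict throughout. If $N(p)=q$, mixing with $\delta_{k_1}$ or $\delta_{k_0}$ shows that $p$ is in the closure of both sets, so $\int H\,dp=0$.

Normalize $H(k_1)-H(k_0)=1$. Then $\int H\,dp_\theta=\theta-\theta^*$, and the equation for $\theta(y)$ gives $H=H_q$ on $S$. The sign property therefore holds for finitely supported $p$.

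If a general $p$ has $N(p)>q$, round its outcomes down to a fine grid. This gives a finitely supported $p'$ with $N(p')>q$, so $\int H_q\,dp\ge\int H_q\,dp'>0$. The case $N(p)<q$ is symmetric. The case $N(p)=q$ follows by mixing with $\delta_{k_1}$ and $\delta_{k_0}$. ∎

**Lemma A.2.** *Let $f,g$ be real functions on a set. Suppose that $f$ takes both signs, that $g$ takes a positive value, and that $\int f\,dp\le0$ implies $\int g\,dp\le0$ for finitely supported $p$. Then $g\le kf$ for some $k>0$. If the reverse implication also holds, then $g=kf$.*

*Proof.* Suppose $f(y)>0>f(y')$. The lottery on $\{y,y'\}$ with $\int f\,dp=0$ gives $g(y)/f(y)\le g(y')/f(y')$. Also, $g\le0$ wherever $f\le0$. Hence $k=\sup_{f>0}g/f$ is finite and positive, and $g\le kf$.

In particular, $g$ takes both signs. The reverse implication then gives $f\le k'g\le kk'f$ for some $k'>0$. Since $f$ takes both signs, $kk'=1$, and so $g=kf$. ∎

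Let $\mathcal G$ be a nonempty family of strictly increasing functions on $C=[a,b]$. For an interval $E=[y,y']\subset C$, write $g[E]=g(y')-g(y)$, and set

$$D^+(E)=\sup_{g\in\mathcal G}g[E],\qquad D^-(E)=\inf_{g\in\mathcal G}g[E].$$

Define the *envelopes*

$$G^+(y)=\sup\sum_iD^+(E_i),\qquad G^-(y)=\inf\sum_iD^-(E_i),$$

over finite partitions $(E_i)$ of $[a,y]$ into intervals.

**Lemma A.3.** *Suppose that $G_0$ is continuous and $G_0-g$ is nondecreasing for all $g\in\mathcal G$.*

*(a) The increments $G^\pm[E]$ are given by the same formulas over partitions of $E$, and*

$$0\le G^-[E]\le D^-(E)\le D^+(E)\le G^+[E]\le G_0[E].$$

*Thus $G^\pm$ are continuous and $G^+$ is strictly increasing.*

*(b) Let $y:[0,\bar s]\to C$ be continuous and nondecreasing. If $D^+([y(s),y(t)])\le k(t-s)$ for all $s\le t$, then $G^+(y(\bar s))-G^+(y(0))\le k\bar s$. The same holds for $D^-$ and $G^-$ with both inequalities reversed.*

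*Proof.* Over adjacent intervals, $D^+$ is subadditive and $D^-$ is superadditive. Any given point may therefore be inserted into the partitions without changing the supremum or infimum. This gives the formula for the increments, and the inequalities in (a) follow. For (b), every partition of $[y(0),y(\bar s)]$ is the image of a partition of $[0,\bar s]$. Sum the hypothesis over that partition. ∎

### A.2 Proofs of Section 2

**Proposition A.4.** *Let $N$ be admissible on $K$, let $J=[j_0,j_1]\subset(k_0,k_1)$ be nondegenerate, and let $\tau\in(0,1)$. There is a Borel $\psi:\mathbb R\times(0,1)\to\mathbb R$, strictly increasing and left-continuous in its first argument, with $N(Y)=Q_\tau[\psi(Y,e)]$ for all $J$-valued $Y$, where $e$ is uniform and independent of $Y$. If*

$$N(\min\{Y+s,k_1\})\le N(Y)+s\quad\text{for all } K\text{-valued } Y \text{ and } s\ge0, \tag{9}$$

*then $\psi$ can be taken continuous, and $1$-Lipschitz in its first argument.*

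*Proof.* Put $\kappa=1$ if (9) holds and $\kappa=0$ otherwise. Let $S_s(y)=\min\{y+\kappa s,k_1\}$, so that $S_s\circ S_t=S_{s+t}$. Let $T=[q_0,q_1]=[N(\delta_{j_0}),N(\delta_{j_1})]$, and take $H_q$ from Lemma A.1 for $q\in T$.

*Step 1: rescaling.* We find $\lambda:T\to(0,\infty)$ with $\lambda(q_0)=1$ and

$$\lambda(r)H_r(S_{r-q}(y))\le\lambda(q)H_q(y)\qquad(y\in K,\ q\le r). \tag{10}$$

If $q<r$, then $N(Y)\le q$ implies $N(S_{r-q}(Y))\le r$. By Lemma A.2, $H_r\circ S_{r-q}\le kH_q$ for some $k>0$. On any finite subset of $T$ containing $q_0$, we can therefore choose $\lambda$ successively so that (10) holds for consecutive levels. The identity $S_s\circ S_t=S_{s+t}$ extends it to all pairs in the subset.

Any such choice satisfies $\lambda(r)H_r\le H_{q_0}$. Evaluating at $k_0$ and $k_1$ gives

$$0<\frac{H_{q_0}(k_0)}{H_r(k_0)}\le\lambda(r)\le\frac{H_{q_0}(k_1)}{H_r(k_1)}.$$

The product of these intervals over $r\in T$ is compact. For each pair $q\le r$, (10) defines a closed subset of it, and finitely many such subsets always intersect. Hence they all do.

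Set $H(y,q)=\lambda(q)H_q(y)$. By (10), $H$ is nonincreasing in $q$. It lies between $H(\cdot,q_1)$ and $H(\cdot,q_0)$, so it is bounded. If $\kappa=1$ and $y\in J$, it is strictly decreasing in $q$, because $S_s(y)>y$ for $s>0$.

*Step 2: continuity in $q$.* For $q<q_1$, let $H^+(y)=\lim_{r\downarrow q}H(y,r)\le H(y,q)$. If $p$ has finite support and $N(p)>q$, then $\int H^+dp\ge0$. Mixing with a vanishing amount of $\delta_{k_1}$ extends this inequality to $N(p)=q$, where $\int H(\cdot,q)\,dp=0$. So $H^+=H(\cdot,q)$ on the support of every such $p$, and hence on $K$ by Lemma A.1. Left limits are treated symmetrically.

*Step 3: the shock.* Choose $\varepsilon>0$ so small that $F=\tau-\varepsilon H$ maps $J\times T$ into $(0,1)$. Extend $F(\cdot,q_0)$ and $F(\cdot,q_1)$ from $J$ to continuous decreasing bijections of $\mathbb R$ onto $(0,1)$. For $y\in J$, set

$$F(y,q)=F(y+q_0-q,\,q_0)\ \text{ if } q<q_0,\qquad F(y,q)=F(y+q_1-q,\,q_1)\ \text{ if } q>q_1.$$

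Each $F(y,\cdot)$ is a continuous distribution function. Each $F(\cdot,q)$ is continuous and strictly decreasing on $J$. Define $\psi(y,e)=\min\{q:F(y,q)\ge e\}$, so that

$$\psi(y,e)\le q\iff e\le F(y,q).$$

Thus $\psi$ is Borel and lower semicontinuous in $y$. Since $F(y,\psi(y,e))=e$, it is strictly increasing in $y$, and hence left-continuous. Extend it outside $J$ with slope one.

For $J$-valued $Y$, we have $\Pr[\psi(Y,e)\le q]=\mathrm E[F(Y,q)]$. For $q\in T$, this is at least $\tau$ exactly when $q\ge N(Y)$. For $q<q_0$, it is strictly below $\mathrm E[F(Y,q_0)]\le\tau$. Therefore $Q_\tau[\psi(Y,e)]=N(Y)$.

Finally, let $\kappa=1$. Then $F(y+s,q+s)\ge F(y,q)$ whenever $s\ge0$ and $y,y+s\in J$. To see this, split $[q,q+s]$ at $q_0$ and $q_1$, and use (10) inside $T$ and the definition of $F$ outside it. Hence $\psi(y+s,e)\le\psi(y,e)+s$. Also, $F(y,\cdot)$ is strictly increasing, so $\psi$ is continuous in $e$. Together these facts give joint continuity. ∎

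**Proof of Theorem 2.3.** If $\mu$ satisfies betweenness, apply Proposition A.4 with $J=C$ and a larger range $K$. Conversely, (1) shows that the quantile of a mixture lies between the quantiles of its components. The distribution of $\psi(Y,e)$ is affine in that of $Y$, so (4) follows. ∎

### A.3 Proofs of Sections 3.2 and 3.3

**Lemma A.5.** *If a quantile model represents $U$ on $C$, then $\mu$ satisfies betweenness on $\Delta(C)$. If $u$ is bounded, then for every $h=(x,z)$, $c\in C$, and $C$-valued $Y$ independent of $h'$,*

$$g_h\big(W(c,\mu(Y))\big)=u(x,c,z)+\beta Q_\tau[g_{h'}(Y)]. \tag{11}$$

*Proof.* For $p\in\Delta(C)$, let $m_p$ be the lottery over constant streams whose level has distribution $p$. Then $m_p$ is affine in $p$, and $V(c,m_p,h)=g_h(W(c,\mu(p)))$.

As in the preceding proof, $p\mapsto V^{n+1}(c,m_p,h)$ satisfies the inequalities (4). They pass to the limit $V$. They then pass to $\mu$, because $g_h\circ W(c,\cdot)$ is strictly increasing. Equation (11) is the fixed-point equation for $V$ at $(c,m_p,h)$. ∎

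**Proof of Theorems 3.3 and 3.5(a).** Necessity in Theorem 3.3 is Lemma A.5. One construction gives both existence claims. Let $C'$ be a range containing $C=[a,b]$ in its interior. For Theorem 3.5(a), take the range in the hypothesis.

*Step 1: scales.* For Theorem 3.3, let $G$ and $\Lambda$ both be the identity on $C'$.

For Theorem 3.5(a), take $G$ from (7) on $C'$, and let $\Lambda$ be the upper envelope of the family

$$\{\beta^{-1}G\circ W(c,\cdot):c\in C'\}.$$

By (7) for constants, Lemma A.3 applies with $G_0=G$. For $C'$-valued $Y$, put

$$Y_s=G^{-1}\big(\min\{G(Y)+s,\max G\}\big). \tag{12}$$

By (7), the continuous path $s\mapsto\mu(Y_s)$ satisfies the hypothesis of Lemma A.3(b) with $k=1$. Hence $\Lambda(\mu(Y_s))\le\Lambda(\mu(Y))+s$.

In both cases, $N(\cdot)=\Lambda(\mu(G^{-1}(\cdot)))$ is admissible on $K=G(C')$. In the second case it satisfies (9). Take $\psi$ from Proposition A.4 with $J=G(C)$.

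For $q\in\mathbb R$, let $\hat q$ be the nearest point of $\Lambda(C')$. For $c\in C$, define

$$w(c,q)=G\big(W(c,\Lambda^{-1}(\hat q))\big)+\beta\arctan(q-\hat q),\qquad \chi(c,y,z)=w(c,\psi(y,z)).$$

The function $w$ is bounded, continuous, and strictly increasing in $q$. By (2), for $C$-valued $Y$ and an independent uniform $z'$,

$$Q_\tau[\chi(c,G(Y),z')]=G\big(W(c,\mu(Y))\big). \tag{13}$$

In the second case, $w$ is $\beta$-Lipschitz in $q$ by the definition of $\Lambda$. So $\chi$ is continuous, and $\beta$-Lipschitz in $y$.

*Step 2: the model.* Let the shocks be i.i.d. uniform on $\mathcal Z=(0,1)$. Let $\mathcal X$ be the disjoint union of the spaces $(C\times\mathcal Z)^t$, $t\ge0$, and let $\phi$ append $(c,z')$ to the history. Define functions $f_x:\mathbb R\to\mathbb R$ and utility recursively, with $f_\varnothing$ the identity:

$$u(x,c,z)=f_x\big(G(W(c,a))\big),\qquad f_{\phi(x,c,z')}(y)=\frac{f_x(\chi(c,y,z'))-f_x\big(G(W(c,a))\big)}{\beta}.$$

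Each $f_x$ is strictly increasing and left-continuous, and $(x,y)\mapsto f_x(y)$ is Borel.

Let $U^n(d)$ be the utility of $d$ when all consumption after date $n$ is replaced by $a$. Then $U^0(c,m)=W(c,a)$ and $U^{n+1}(c,m)=W(c,\mu(U^n(d')))$. By monotonicity and the continuity of $U$, we have $U^n\uparrow U$.

We claim that $V^n(d,h)=f_x(G(U^n(d)))$. This holds for $n=0$. If it holds for $n$, then (6), (2) and (13) give

$$V^{n+1}(d,h)=Q_\tau\Big[f_x\big(\chi(c,G(U^n(d')),z')\big)\Big]=f_x\big(G(U^{n+1}(d))\big).$$

Left-continuity now yields $V(d,h)=f_x(G(U(d)))$. This is a representation, with $g_h=f_x\circ G$, and Theorem 3.3 is proved.

*Step 3: bounds.* In the second case, every $f_x$ is $1$-Lipschitz by induction. Hence $|f_x|\le2\sup|w|/\beta$ for $x\ne\varnothing$, and $u$ is bounded. The functions $u$ and $\phi$ are continuous, and $G-g_h$ is nondecreasing. The model is standard and dominated. ∎

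**Proof of Theorem 3.5(b).** Betweenness follows from Lemma A.5. Let $G$ be the upper envelope of $\{g_h\}$, and define $Y_s$ by (12). For $s\le t$ and every $h'$, Lemma A.3(a) gives $g_{h'}(Y_t)\le g_{h'}(Y_s)+t-s$. By (11), the path $y(s)=W(c,\mu(Y_s))$ satisfies

$$D^+([y(s),y(t)])\le\beta(t-s).$$

Lemma A.3(b) gives $G(y(s))\le G(y(0))+\beta s$. Since $G(Y')\le G(Y)+s$ implies $Y'\le Y_s$, (7) follows. ∎

### A.4 Proofs of Section 3.4

**Proof of Theorem 3.7.** *(ii) implies (iii).* Let $L=G(b)-G(a)$. For a small $\varepsilon>0$, set

$$\Pr[z\le s]=\tau-\varepsilon\ell(-s)\qquad(|s|\le L).$$

Extend this to a continuous distribution function, strictly increasing on its support $[-2L,2L]$. For $Y$ and $q$ in $G(C)$, we have $\Pr[Y+z\le q]=\tau-\varepsilon\mathrm E[\ell(Y-q)]$. The left side is strictly increasing in $q$ on a neighborhood of $G(C)$, so $Q_\tau[Y+z]=I(Y)$. By (8), $G(U(d))+z$ is a bounded fixed point of (6), and therefore equals $V$.

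*(iii) implies (i).* In such a model, $V(d,z)-z$ does not depend on $z$. So $g_h(b)-g_h(a)$ is a positive constant.

*(i) implies (ii).* We use $D^\pm$ for the family $\{g_h\}$ and write $W_c=W(c,\cdot)$. Apply (11) to constants. For every interval $E\subset C$, this gives

$$\beta D^-(E)\le D^-(W_cE)\le D^+(W_cE)\le\beta D^+(E). \tag{14}$$

By hypothesis, $0<D^-(C)\le D^+(C)<\infty$. Put $R=D^+(C)/D^-(C)$.

*Step 1: all hidden states have comparable scales.* A *cell of order $n$* is an interval $W_{c_1}\cdots W_{c_n}C$ with each $c_i\in C$. By (14), the increment of each $g_h$ over such a cell lies between $\beta^nD^-(C)$ and $\beta^nD^+(C)$.

The cell for $(a,\dots,a)$ begins at $a$, and the cell for $(b,\dots,b)$ has the form $[l_n,b]$. Left endpoints vary continuously with $(c_1,\dots,c_n)$. Hence every point of $[a,l_n]$ is the left endpoint of a cell of order $n$, and these cells cover $C$.

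It follows that every $y<b$ has a right neighborhood inside one cell of order $n$. By the symmetric argument, every $y>a$ has a left neighborhood inside one such cell. Letting $n\to\infty$ shows that each $g_h$ is continuous.

Given $E$, start at its left endpoint and lay cells of order $n$ end to end. Stop when the next cell would leave $E$, or when the current endpoint exceeds $l_n$. The process stops after some finite number $j\ge0$ of cells, because each has increment at least $\beta^nD^-(C)$. The remainder of $E$ lies inside one cell. Thus

$$j\beta^nD^-(C)\le D^-(E),\qquad D^+(E)\le(j+1)\beta^nD^+(C).$$

So $D^+(E)\le R\,D^-(E)+\beta^nD^+(C)$. Letting $n\to\infty$ gives $D^+(E)\le R\,D^-(E)$.

Lemma A.3 now applies with $G_0=Rg_{h_0}$, for any fixed $h_0$. By superadditivity of $D^-$, we have $G^+[E]\le R\,D^-(E)$ for every $E$. Summing over partitions of $C$ gives

$$\rho:=G^-[C]/G^+[C]\ge1/R.$$

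*Step 2: the envelopes are proportional.* The map $W_c$ carries partitions of $E$ bijectively to partitions of $W_cE$. By (14),

$$G^+[W_cE]\le\beta G^+[E],\qquad G^-[W_cE]\ge\beta G^-[E].$$

Every cell $E$ of order $n$ therefore satisfies $G^-[E]/G^+[E]\ge\rho$ and $G^+[E]\le\beta^nG^+[C]$.

Let $L=G^+[C]$. The function $\Phi=G^-\circ(G^+)^{-1}$ is Lipschitz on $[0,L]$. Every point lies in the images of cells of all orders. These images are shrinking intervals on which the average slope of $\Phi$ is at least $\rho$. So $\Phi'\ge\rho$ wherever the derivative exists. But $\int_0^L\Phi'=\rho L$. Hence $\Phi'=\rho$ almost everywhere, and $G^-=\rho\,G^+$.

*Step 3: linearity.* Put $G=G^+$. For the rest of this implication we measure continuation utility in the scale $G$, so that it takes values in $[0,L]$. We keep the symbols $W$ and $g_h$ in this scale, and write $I$ for the certainty equivalent.

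By Lemma A.3(a), the increment of every $g_h$ over an interval of length $s$ lies between $\rho s$ and $s$. Suppose that $Y$ and $Y+\bar s$ take values in $[0,L]$, and let $y(s)=W(c,I(Y+s))$. By (11), for $0\le s\le t\le\bar s$,

$$\beta\rho(t-s)\le D^-([y(s),y(t)])\le D^+([y(s),y(t)])\le\beta(t-s).$$

Both halves of Lemma A.3(b), together with $G^-=\rho G^+$, give $y(\bar s)-y(0)=\beta\bar s$. Taking $Y=0$ yields

$$W(c,y)=\tilde u(c)+\beta y,\qquad\tilde u(c)=W(c,0).$$

For general $Y$, it then follows that $I(Y+\bar s)=I(Y)+\bar s$.

*Step 4: the function $\ell$.* By Lemma A.5, $I$ is admissible on $[0,L]$. For $q\in(0,L)$, take $H_q$ from Lemma A.1, and set $\ell_q(s)=H_q(q+s)$ on $[-q,L-q]$.

The common domain of any two of these functions contains a neighborhood of zero. By translation invariance and Lemma A.2, the two are positive multiples of each other on that domain. Rescale each to agree with $\ell_{L/2}$ near zero. They then agree on all overlaps, and define a continuous, strictly increasing $\ell$ on $(-L,L)$ with $\ell(0)=0$. For $q\in(0,L)$, the numbers $I(Y)-q$ and $\mathrm E[\ell(Y-q)]$ have the same sign.

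It remains to show that $\ell$ is bounded. Fix $h$ and $c$, and put

$$\zeta(q)=Q_\tau[g_{h'}(q)],\qquad \hat H(y,q)=\tau-\Pr[g_{h'}(y)\le\zeta(q)].$$

By (11), $\zeta$ is strictly increasing and $Q_\tau[g_{h'}(Y)]=\zeta(I(Y))$. So (1) shows that $I(Y)\le q$ if and only if $\mathrm E[\hat H(Y,q)]\le0$. Lemma A.2 gives $\hat H(y,q)=\lambda(q)\ell(y-q)$ with $\lambda(q)>0$, for $q\in(0,L)$.

Now $|\hat H|\le1$, and $\hat H$ is nonincreasing in $q$. For $q\le L/4$,

$$\lambda(q)\ell(L/2)\ge\hat H(L/2,q)\ge\hat H(L/2,L/4)>0.$$

Hence $\ell(L-q)\le1/\lambda(q)$ stays bounded as $q\downarrow0$. Symmetrically, $\ell(-q)$ stays bounded as $q\uparrow L$.

We can therefore extend $\ell$ to a continuous, strictly increasing function on $\mathbb R$. The equation $\mathrm E[\ell(Y-I(Y))]=0$ holds when $I(Y)\in(0,L)$. Otherwise $Y$ is constant, and the equation is trivial. This proves (8).

*Uniqueness.* Suppose that $(G,\tilde u,\beta)$ and $(G_1,\tilde u_1,\beta_1)$ both satisfy (8). Then $f=G_1\circ G^{-1}$ satisfies

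$$f(s+\beta t)=\tilde u_1(\tilde u^{-1}(s))+\beta_1f(t)\qquad(s\in\tilde u(C),\ t\in G(C)).$$

Every interior point of $G(C)$ equals $s+\beta t$ for some interior pair $(s,t)$. Varying $s$ shows that, near this point and for small $\eta$, the difference $f(y+\eta)-f(y)$ does not depend on $y$. Being continuous, $f$ is locally affine, and hence affine. The displayed equation then gives $\beta_1=\beta$. ∎

### A.5 Proofs of Section 4

**Proof of Theorem 4.1.** The elasticity of $W(c,y)$ in $y$ is continuous and less than one. On any compact square it is therefore at most some $\vartheta<1$. By homogeneity and monotonicity,

$$|\ln\mu(Y)-\ln\mu(Y')|\le\sup|\ln Y-\ln Y'|.$$

Thus Blackwell's condition holds on every range with $G=\ln$, and (b) follows from Theorem 3.5(a).

For (a), apply Lemma A.1 to $\mu$ on $[a/b,b/a]$ at the level $1$, obtaining $H_1$. For a small $\varepsilon>0$, set

$$\Pr[\xi\le s]=\tau-\varepsilon H_1(1/s)\qquad(a/b\le s\le b/a).$$

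Extend this to a continuous distribution function, strictly increasing on its support $[a/(2b),2b/a]$. For $Y$ and $q$ in $C$,

$$\Pr[\xi Y\le q]=\tau-\varepsilon\mathrm E[H_1(Y/q)].$$

By homogeneity, this equals $\tau$ at $q=\mu(Y)$. The left side is strictly increasing near that point, so $Q_\tau[\xi Y]=\mu(Y)$.

Let $s_n=1+\beta_0+\dots+\beta_0^n$, and define the homogeneous functions $W_n$ by

$$s_{n+1}u_\gamma(W_n(c,y))=u_\gamma(c)+\beta_0s_nu_\gamma(y).$$

Put $U_0(c,m)=c$ and $U_{n+1}(c,m)=W_n(c,\mu(U_n(d')))$. These functions take values in $C$. Induction, using (2) and $Q_\tau[\xi Y]=\mu(Y)$, gives $V^n(d,z)=s_nu_\gamma(zU_n(d))$.

Since $W_n\to W$ uniformly on $C^2$, the errors $\eta_n=\sup_{D_C}|\ln U_n-\ln U|$ satisfy $\eta_{n+1}\le\vartheta\eta_n+o(1)$. Hence $U_n\to U$, and $V$ has the stated form.

For (c), condition (8) holds with $G=u_\gamma$ if $\alpha=\gamma$ or $\gamma=1$, with $\ell$ linear or exponential. Conversely, suppose that (8) holds. The uniqueness argument above used only deterministic continuations, so it shows that $G$ is an affine transformation of $u_\gamma$. The certainty equivalent with utility index $u_\alpha\circ u_\gamma^{-1}$ is then translation invariant on $u_\gamma(C)$. Its Arrow–Pratt coefficient must therefore be constant there. At $u_\gamma(c)$, that coefficient is $(\alpha-\gamma)c^{\gamma-1}$, which is constant only if $\alpha=\gamma$ or $\gamma=1$. Theorem 3.7 completes the proof. ∎
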